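# A Computational Analysis of Estimators: Matching the Likelihood Is as Hard as Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudolikelihood and its relatives avoid the partition function and pay for it in variance. We ask whether any tractable estimator can avoid paying. For every one-parameter conditional exponential family, we characterize the Fisher information that polynomial-size estimators can retain over all input distributions. The information lost is the variance of a tractable one-example estimate of the gradient of the log-partition function. For conditional random fields built from any fixed set of interactions, it follows that a tractable estimator matches the likelihood if and only if the partition function can be approximated. The resulting lower bounds apply to every polynomial-size estimator, under worst-case assumptions that are also necessary.

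## 1. Goal: structured prediction without the partition function

We predict a structured output $y$ from an input $x$ using a model $p_\theta(y\mid x)$. The model is well-specified. The distribution of $x$ is arbitrary and unknown.

The discriminative (conditional likelihood) estimator needs the partition function. Pseudolikelihood [Besag, 1975] and other composite likelihoods [Lindsay, 1988] avoid it by contrasting each example with small neighborhoods. Liang & Jordan [2008] showed that the discriminative estimator is asymptotically at least as accurate as all of these. Is the loss a defect of these particular estimators, or does every tractable estimator incur it?

**Existing results.**

- *Particular estimators lose efficiency* [Liang & Jordan, 2008; Dillon & Lebanon, 2010; Marlin & de Freitas, 2011; Koehler et al., 2023].
- *Particular computations are hard.* Examples are estimation from sufficient statistics alone [Bresler et al., 2014; Montanari, 2015] and maximization of the likelihood [Pabbaraju et al., 2023]. Neither rules out a different estimator that reads the raw examples. Shah et al. [2023] ask, for a class of unconditional models, whether one estimator can be efficient both computationally and statistically.
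- *Lower bounds against all efficient learners* usually rest on cryptographic or average-case assumptions [e.g., Song, 2024]. Blanc et al. [2025] obtain tradeoffs for PAC learning from NP-hardness.

**General result** (Theorem 1, with no hardness assumption):
$$\text{attainable information}=\text{Fisher information}-\text{variance of a tractable gradient estimate}.$$

**Specific conclusions.**

- For any fixed set of interactions, either the partition function can be approximated, or no tractable estimator stays within a polynomial factor of the discriminative variance (Theorem 2).
- For bounded-degree Ising models on $d$ variables, pseudolikelihood loses a factor $O(d)$. Beyond the uniqueness threshold, this can be improved to $d^{1-\varepsilon}$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. For attractive models, it can be improved if and only if independent sets in bipartite graphs can be approximately counted (Theorem 3).

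## 2. Models and tractable estimators

**Exponential families.** For each size $d$, inputs and outputs range over finite sets of bit strings of length $\mathrm{poly}(d)$. The model is
$$p_\theta(y\mid x)=\frac{p_0(y\mid x)\,e^{\theta\phi(x,y)}}{Z_\theta(x)}.$$
The scalar $\theta$ is measured from a reference value, and the feature is scaled so that $|\phi|\le1$. Expectations without a subscript are at $\theta=0$. The first two derivatives of $\log Z_\theta(x)$ there are $\mathbb E[\phi\mid x]$ and $\operatorname{var}(\phi\mid x)$.

We observe $n$ independent examples with $x\sim\mu$. The discriminative estimator has asymptotic variance $1/(n\Gamma_\mu)$, where $\Gamma_\mu=\mathbb E_\mu\operatorname{var}(\phi\mid x)$. The excess log-loss of an estimate is $\Gamma_\mu(\hat\theta-\theta)^2/2$ to first order. Comparing risks therefore amounts to comparing mean squared errors.

**Tractability.** A rational-valued function is *tractable* if Boolean circuits of size $\mathrm{poly}(d)$ compute it. We assume that $\phi$ is tractable. Estimators may also use random bits. A positive quantity is *approximable* if, for every $a$, some tractable function is within a factor $1\pm d^{-a}$ of it. *Negligible* means smaller than every inverse polynomial. All inequalities are required only for large $d$.

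**Definition.** A *profile* assigns a number $\gamma(x)\in[0,1]$ to each input. It is *attainable* if, for every $a\ge1$ and every sufficiently large integer $b$, some tractable estimator using $n=d^b$ examples satisfies
$$n\,\big(\mathbb E_\mu\gamma-d^{-a}\big)\;\mathbb E_{\mu,\theta}(\hat\theta-\theta)^2\le1\qquad\text{for all }\mu\text{ and all }|\theta|\le n^{-1/3}.\tag{1}$$
*Efficiency $e=e(d)$ is attainable* if the profile $e\operatorname{var}(\phi\mid x)$ is.

The estimator is given the parameter to accuracy $n^{-1/3}$, which only strengthens our lower bounds. Any algorithm that runs in time $\mathrm{poly}(d,n)$ and has mean squared error at most $1/(en\Gamma_\mu)$ once $n\ge\mathrm{poly}(d,1/\Gamma_\mu)$ attains efficiency $e$.

## 3. Sketch of the argument

Let $r$ be the cell containing $(x,y)$ in a partition of the outputs for each input. Liang and Jordan compare estimators through the identity
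$$\operatorname{var}(\phi\mid x)=\mathbb E[\operatorname{var}(\phi\mid r)\mid x]+\operatorname{var}(\mathbb E[\phi\mid r]\mid x).$$
The first term is the information that the composite likelihood keeps. We read the second as the variance of an unbiased estimate of the gradient $\mathbb E[\phi\mid x]$, computed from one example.

Every estimator satisfying (1) conceals such an estimate. To extract it, we measure the influence of one example on the estimator's output. The estimator must tolerate every change in the input distribution, including changes that no small circuit can describe. This lets us center the influence on each input separately.

The projection we use is due to Hájek [1968], and this use of the information inequality goes back to Hodges & Lehmann [1951]. Klaassen [1987] extracts influence functions from estimators without computational constraints. The minimax step follows Nisan's proof of the hard-core lemma [Impagliazzo, 1995].

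We proceed in three steps:

1. Tractable estimators are equivalent to tractable gradient estimates (Section 4).
2. A gradient estimate, evaluated in one phase of a model, reveals the weight of the other (Section 5).
3. A partition function can be encoded as that weight (Sections 6 and 7).

## 4. The general result

**Theorem 1.** *A profile $\gamma$ is attainable if and only if, for every $a\ge1$, there is a tractable, polynomially bounded function $m(x,y)$ such that, for every input $x$,*
$$\big|\mathbb E[m\mid x]-\mathbb E[\phi\mid x]\big|\le d^{-a},\qquad \operatorname{var}(m\mid x)\le\operatorname{var}(\phi\mid x)-\gamma(x)+d^{-a}.\tag{2}$$

The choice $m=\mathbb E[\phi\mid x]$ corresponds to the likelihood. The choice $m=\mathbb E[\phi\mid r]$ corresponds to a one-component composite likelihood.

The dependence of $m$ on $y$ matters. Let $x$ be a formula with a unique satisfying assignment $w$. Let $y=(w,z)$, where $z$ is a bit with mean $(1+w_1)/3$, and let $\phi=z$. Then $m=(1+w_1)/3$ gives full efficiency, although computing it from $x$ alone would reveal a bit of $w$.

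### 4.1 From gradient estimates to estimators

Fix $a$, let $n=d^b$ with $b>24a$, and put $\delta=n^{-1/3}$. Take $m$ satisfying (2) with tolerance $1/n$, and let $\psi=\phi-m$. Then $|\mathbb E[\psi\mid x]|\le1/n$ and $\mathbb E[\psi^2\mid x]\le7$. Writing $\hat{\mathbb E}$ for the sample mean, define
$$\hat\theta=\hat{\mathbb E}[\psi]\big/\hat{\mathbb E}[\psi\phi].$$
Clip its magnitude at a rational level between $\delta$ and $2\delta$, and return $0$ if the denominator vanishes.

Fix $\mu$ and put $\bar\gamma=\mathbb E_\mu\gamma$. We may assume $\bar\gamma>d^{-a}$. Let
$$H=\mathbb E_\mu\operatorname{cov}(\psi,\phi\mid x),\qquad V=\mathbb E_\mu\operatorname{var}(\psi\mid x).$$
By (2), $2H-V\ge\bar\gamma-1/n$. Together with Cauchy–Schwarz, this gives
$$\sqrt V\ge H\ge d^{-a}/4,\qquad H^2/V\ge 2H-V\ge\bar\gamma-1/n.$$

We have $p_\theta/p_0=1+\theta(\phi-\mathbb E[\phi\mid x])+O(\theta^2)$. So for $|\theta|\le\delta$,
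$$\mathbb E_\theta\psi=\theta H+O(\delta^2),\qquad \mathbb E_\theta[\psi\phi]=H+O(\delta),\qquad \operatorname{sd}_\theta(\psi)\le\sqrt V+O(\delta).$$
By Chebyshev's inequality, the denominator is $H+O(n^{-1/4})$ except with probability $O(n^{-1/2})$. On the exceptional event the error is $O(\delta)$. Hence
$$\sqrt{n\,\mathbb E_\theta(\hat\theta-\theta)^2}\le\frac{\sqrt V+O(n^{-1/12})}{H-O(n^{-1/4})}+O(n^{-1/12})=\frac{\sqrt V}{H}\big(1+O(d^an^{-1/12})\big).$$
The left side of (1) is therefore at most $(1-d^{-a}/2)(1+O(d^{a-b/12}))\le1$.

### 4.2 From estimators to gradient estimates

Let $\eta=d^{-a}$. Since $a$ is arbitrary, it suffices to prove (2) with tolerance $O(\eta)$. Take an estimator satisfying (1) with $b\ge10a$. Clip it to $[-1,1]$, which cannot increase its error. Put $\delta=n^{-1/3}$ and $s=\phi-\mathbb E[\phi\mid x]$.

Consider a game in which we choose a function $\psi$, while an opponent chooses an input $x$ and a sign $\zeta$. Our payoff is
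$$\Phi(\psi;x,\zeta)=\mathbb E\big[2\psi\,(s+\zeta/\eta)-\psi^2\,\big|\,x\big]-\gamma(x).$$
It is concave in $\psi$. If $|\psi|\le3n$, changing $\psi$ uniformly by at most $\eta^2/n$ changes the payoff by $O(\eta)$.

**Step 1: a reply to each mixed strategy.** A mixed strategy of the opponent determines an input distribution $\mu$ and a function $g(x)=\mathbb E[\zeta\mid x]/\eta$. Our expected payoff is
$$\mathbb E_{\mu,0}[2\psi(s+g)-\psi^2]-\mathbb E_\mu\gamma.$$
If $\mathbb E_\mu\gamma\le3\eta$, then $\psi=0$ earns at least $-3\eta$. Otherwise put $G=\mathbb E_\mu\gamma-2\eta\in[\eta,1]$.

We move the parameter and the input distribution together:
$$P_t(x,y)=\mu_t(x)\,p_t(y\mid x),\qquad \mu_t\propto\mu\,e^{tg},\qquad |t|\le\delta.$$
Here $P_t/P_0=1+O(\delta/\eta)$. So (1) bounds the mean squared error under every $P_t$ by $1/(nG)$.

Let $M(t)=\mathbb E_t\hat\theta$. Then $|M(\pm\delta)\mp\delta|\le(nG)^{-1/2}$. By the mean value theorem, some $t$ satisfies
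$$M'(t)\ge1-\frac1{\delta\sqrt{nG}}\ge1-\eta.$$

Fix this $t$. For any example $z=(x,y)$, let $k_i(z)$ be the mean of $\hat\theta-M(t)$ when the $i$th example is set to $z$ and the others are drawn from $P_t$. Put $k=\sum_ik_i$.

The score of $P_t$ is $s_t+g-\mathbb E_tg$, where $s_t=\phi-\mathbb E_t[\phi\mid x]$. Since $\mathbb E_tk=0$,
$$M'(t)=\mathbb E_t[k\,(s_t+g)].$$
The projections of $\hat\theta-M(t)$ onto the individual examples are orthogonal, so
$$\mathbb E_tk^2\le n\sum_i\mathbb E_tk_i^2\le n\operatorname{var}_t(\hat\theta)\le1/G.$$

Choose $\psi=Gk$. Then $|\psi|\le2n$, $\mathbb E_t\psi^2\le G\le1$, and
$$\mathbb E_t[2\psi(s_t+g)-\psi^2]\ge2G(1-\eta)-G\ge G-2\eta.$$
The integrand has absolute mean $O(1/\eta)$, and $|s_t-s|\le\delta$. Replacing $(P_t,s_t)$ by $(P_0,s)$ thus costs $O(\delta/\eta^2)=O(\eta)$. Our expected payoff is at least $-O(\eta)$.

**Step 2: the reply has a small circuit.** Up to an additive constant, $k(z)$ is the expectation of a sum of $n$ runs of the estimator. Replace this expectation by an average over polynomially many independent draws of the other examples and the random bits.

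There are only $2^{\mathrm{poly}(d)}$ values of $z$. By Hoeffding's inequality and a union bound, some fixed set of draws approximates $\psi$ everywhere to within $\eta^2/n$. We build these draws into the circuit. Its size is bounded by a polynomial that does not depend on $\mu$ or $g$.

**Step 3: one function for all inputs.** Restrict our moves to the finitely many circuits of that size with values in $[-3n,3n]$. By the minimax theorem, some mixture of them earns at least $-O(\eta)$ against every $(x,\zeta)$. By concavity, so does the mean of the mixture. Sampling again replaces this mean by an average of polynomially many circuits, which we call $\psi$.

Put $m=\phi-\psi$. Completing the square and taking the worse sign gives, for every $x$,
$$\mathbb E\big[(m-\mathbb E[\phi\mid x])^2\,\big|\,x\big]+\frac2\eta\big|\mathbb E[\psi\mid x]\big|\le\operatorname{var}(\phi\mid x)-\gamma(x)+O(\eta).$$
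Both terms on the left are nonnegative, and the right side is at most $2$. Both parts of (2) follow. ∎

## 5. Models with two phases

Evaluating $m$ requires an output $y$, which may be hard to sample. We now show that samples from one easy part of the model suffice. For an event $A$, write
$$\omega=P(A^c)/P(A),\qquad v_A=\mathbb E\operatorname{var}(\phi\mid\mathbf 1_A).$$
Everything here is conditional on $x$. The event may involve auxiliary random variables as well as $y$.

**Lemma 1.** *Let $m$ satisfy (2) with tolerance $\eta\le1$, and let $\psi=\phi-m$. If $0<P(A)<1$, then*
$$\tfrac12\big(\gamma(x)-v_A-\eta\big)\sqrt\omega-\eta\;\le\;\big|\mathbb E[\psi\mid A]\big|\;\le\;3\sqrt\omega+\eta.$$

*Proof.* Let a bar denote expectation given $\mathbf 1_A$. Since $\bar\psi$ takes two values,
$$\big|\mathbb E[\psi\mid A]-\mathbb E\psi\big|=\sqrt\omega\,\operatorname{sd}(\bar\psi).$$
Also $|\mathbb E\psi|\le\eta$. The upper bound follows from $\operatorname{sd}(\bar\psi)\le\operatorname{sd}(\phi)+\operatorname{sd}(m)\le3$. The lower bound follows from
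$$\gamma(x)-\eta\le\operatorname{var}(\phi)-\operatorname{var}(m)\le v_A+\operatorname{var}(\bar\phi)-\operatorname{var}(\bar\phi-\bar\psi)\le v_A+2\operatorname{sd}(\bar\psi).\qquad∎$$

Let $W(I)\ge1$ be a quantity attached to instances $I$. Assume that it is multiplicative over disjoint unions and that $\log W(I)\le\mathrm{poly}(|I|)$. Put $j^*=\lceil\log_2W(I)\rceil$.

A *gate* for $W$ and $\gamma$ is a tractable map from pairs $(I,j)$ to inputs $x$, each with an event $A$. The integer $j$ ranges from $0$ to a polynomial upper bound on $j^*$. The input size $d\ge|I|$ is a fixed polynomial in $|I|$. For some constants $C,c$, we require:

- **(G1)** If $j\ge j^*$, then $0<\omega\le CW(I)/2^j+\text{negligible}$.
- **(G2)** If $j=j^*$, then $\omega\ge1/C$ and $\gamma(x)-v_A\ge d^{-c}$.
- **(G3)** For every tractable, polynomially bounded $\psi$, polynomial-size circuits compute $\mathbb E[\psi\mid A]$ from $(I,j)$ to any inverse-polynomial accuracy.

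**Lemma 2.** *If $\gamma$ is attainable and there is a gate for $W$ and $\gamma$, then $W$ is approximable.*

*Proof.* Take $m$ from Theorem 1 with tolerance $\eta=d^{-c-2}$. For every $j$, compute $|\mathbb E[\psi\mid A]|$ to within $\eta$. Return the largest $j$ for which the computed value is at least $d^{-c-1}$.

By Lemma 1 and (G2), $j^*$ passes this test. By Lemma 1, any $j\ge j^*$ that passes has $\omega\ge d^{-2c-2}/36$. So (G1) gives
$$W\le2^j\le d^{2c+3}W.$$
Apply this procedure to $k$ disjoint copies of $I$ and take a $k$th root. The relative error is $O(\log(k|I|)/k)$, which can be made any inverse polynomial. ∎

Thus any non-negligible amount of information beyond the within-phase variance is enough to count.

## 6. Arbitrary factor graphs

Fix a finite label set $\mathcal L$ and a finite set of *interactions*. Each interaction is a function $f:\mathcal L^k\to\mathbb Q$, of any arity $k$. An input of size $d$ specifies:

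- at most $d$ output variables;
- at most $d$ factors, each applying an interaction to distinct variables, with repeated factors allowed;
- unary scores of magnitude at most $d$;
- a feature $\phi=\sum_vu_v(y_v)$ with $\sum_v\max|u_v|\le1$.

Numbers have at most $d$ bits. The probability $p_0(y\mid x)$ is proportional to the exponential of the total score, and its normalizer is the partition function.

**Theorem 2.** *For every label set and every set of interactions, the following are equivalent:*

1. *Efficiency $1$ is attainable.*
2. *Efficiency $d^{-c}$ is attainable for some constant $c\ge0$.*
3. *The partition function is approximable.*

*Proof.* Clearly 1 implies 2. Adding $1$ to the unary score of label $\ell$ at $v$ multiplies the partition function by $1+(\exp(1)-1)\,p_0(y_v=\ell\mid x)$. So 3 gives all marginals, and hence $\mathbb E[\phi\mid x]$, to any inverse-polynomial accuracy. Theorem 1 then gives 1.

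Assume 2. For an instance $I$ with $N$ variables and a nonempty $S\subseteq\mathcal L$, let $Z_S$ be the partition function restricted to $S^N$. We show by induction on $|S|$ that $Z_S$ is approximable. The induction has constant depth, so circuit sizes stay polynomial.

If every interaction is a sum of unary functions on $S$, then $Z_S$ factorizes. This includes the case $|S|=1$.

Otherwise some interaction has a nonzero mixed second difference on $S$. After reordering its arguments, there are labels $\ell,\ell'$ and a tuple $\mathbf w$ such that
$$\chi(\cdot)=f(\cdot,\ell,\mathbf w)-f(\cdot,\ell',\mathbf w)$$
is not constant on $S$. Let $S'\subsetneq S$ be its set of maximizers. We build a gate for $W=Z_S/Z_{S'}$.

Start from $I$, with its variables restricted to $S$. Add a hub variable $y_0$ restricted to $\{\ell,\ell'\}$, and helper variables fixed at $\mathbf w$. For a parameter $K$, add:

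- for each $i$, $K$ copies of $f$ applied to $y_i$, $y_0$ and the helpers;
- for each $i$, the unary score $-Kf(y_i,\ell',\mathbf w)$;
- the unary score $j\log2-KN\max_S\chi$ for $y_0=\ell$, rounded to within $0.01$.

Let $\phi=\mathbf 1[y_0=\ell']$. Let $A$ be the event that all restrictions hold, $y_0=\ell$, and $y_1,\dots,y_N\in S'$.

Under the restrictions, the outputs with $y_0=\ell'$ have total weight $Z_S$. Those in $A$ have weight $2^jZ_{S'}$, up to the rounding. The rest have weight $O(2^je^{-\Omega(K)}Z_S)$. For a large polynomial $K$, this is negligible relative to the weight of $A$. We enforce the restrictions by unary penalties of a still larger polynomial size, so violating outputs are negligible too.

Hence $\omega$ is within a factor $1.02$ of $W/2^j$, up to a negligible term, and $v_A$ is negligible. At $j=j^*$ we have $\operatorname{var}(\phi\mid x)\ge1/5$. This proves (G1) and (G2).

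Given $A$, the original variables follow the model restricted to $S'$. By induction, we can approximate that model's marginals under any conditioning, which we impose by large unary scores. We can therefore sample it one variable at a time, to any inverse-polynomial total variation error [Jerrum et al., 1986]. Averaging $\psi$ over such samples, and fixing the random bits as in Section 4.2, proves (G3).

By Lemma 2, $W$ is approximable, and so is $Z_S=WZ_{S'}$. ∎

## 7. Application: bounded-degree Ising models

The hub in Theorem 2 creates strong dependence, under which pseudolikelihood can fail badly. We now bound all degrees and weights.

An input specifies a graph on at most $d$ vertices with maximum degree $\Delta\ge3$. It also specifies couplings $|J_{vw}|\le\beta$, fields $|h_v|\le1$, and covariates $u_v\in\{-1,0,1\}$. For spins $y_v=\pm1$,
$$p_0(y\mid x)\propto\exp\Big\{\sum_{vw}J_{vw}y_vy_w+\sum_vh_vy_v\Big\},\qquad\phi=\frac1d\sum_vu_vy_v.$$
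The *attractive* family has $J\ge0$. We write #BIS for the number of independent sets in a bipartite graph.

**Theorem 3.** *Fix $\Delta\ge3$, $\beta>0$ and $\varepsilon\in(0,1)$.*

**(a)** *The pseudolikelihood score attains efficiency $\Omega(1/d)$.*

**(b)** *If $(\Delta-1)\tanh\beta<1$, efficiency $1$ is attainable.*

**(c)** *If $(\Delta-1)\tanh\beta>1$, then*
$$\text{efficiency }1\text{ is attainable}\iff\text{efficiency }d^{-1+\varepsilon}\text{ is attainable}\iff\mathrm{NP}\subseteq\mathrm{P/poly}.$$
*For the attractive family, the same holds with the last condition replaced by "#BIS is approximable."*

### 7.1 Upper bounds

Let $D_v=y_v-\mathbb E[y_v\mid y_{-v},x]$, and let $\psi_0=\sum_vu_vD_v/d$ be the pseudolikelihood score. Then
$$\operatorname{cov}(\psi_0,\phi\mid x)=H:=\frac1{d^2}\sum_vu_v^2\,\mathbb E[D_v^2\mid x].$$
The $D_v$ at nonadjacent vertices are uncorrelated, so $\operatorname{var}(\psi_0\mid x)\le(\Delta+1)H$. By Theorem 1, the choice $m=\phi-\psi_0/(\Delta+1)$ attains the profile $H/(\Delta+1)$. Now $\mathbb E[D_v^2\mid x]\ge\cosh^{-2}(\Delta\beta+1)$ and $\operatorname{var}(\phi\mid x)\le\sum_vu_v^2/d$. This proves (a).

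For the other upper bounds, it suffices to approximate marginals, which are ratios of partition functions. Ising partition functions are approximable in each of these cases:

- when $(\Delta-1)\tanh\beta<1$, with arbitrary signs and fields [Weitz, 2006; Zhang et al., 2011];
- in general, given an NP oracle [Stockmeyer, 1983];
- for $J\ge0$ and arbitrary fields, given approximations to #BIS [Goldberg & Jerrum, 2007].

### 7.2 Lower bound

Assume that $(\Delta-1)\tanh\beta>1$ and that efficiency $d^{-1+\varepsilon}$ is attainable. We may decrease $\beta$ slightly to make it rational.

We build a gate for the number $W$ of independent sets in an $N$-vertex graph $F$ of maximum degree $6$. Approximating $W$ is NP-hard under randomized reductions [Sly, 2010]. For bipartite $F$ it is #BIS-hard [Cai et al., 2016, Corollary 3], and our gate will then be attractive. So Lemma 2 will complete the proof.

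We use the following form of Sly's phase gadget.

**Gadget** [Cai et al., 2016, Lemma 9]. *There is $\rho\in(0,1)$ with the following property. For every $T$ and $\xi>0$, there is a graph of size $\mathrm{poly}(T,1/\xi)$ and maximum degree $\Delta$, with $T$ terminals of degree at most $\Delta-1$. With all couplings $\beta$ and no fields, the terminals have law*
$$\tfrac12\big(Q_+(\tau)+Q_-(\tau)\big)R(\tau),\qquad|R-1|\le\xi,$$
*where $Q_\pm$ is the product law with means $\pm\rho$.*

The cited lemma gives an antiferromagnetic bipartite graph. To obtain this form, flip the spins on one side and keep the terminals on the other. Spin-flip symmetry forces the two means to be opposite and gives $R(-\tau)=R(\tau)$.

**Construction.** We first define a *logical* Ising model.

- Spins $\sigma_1,\dots,\sigma_N$ encode a subset of the vertices of $F$, with $+$ meaning occupied. If $F$ is bipartite, reverse this convention on one side. Each edge forbids one pair of values, and the all-minus assignment is allowed.
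- A hub $\sigma_0$ has weight $2^j$ when negative and $1$ when positive. For each $i$, forbid $(\sigma_0,\sigma_i)=(-,+)$.
- A path of $L$ further spins starts at the hub. Its couplings equal $N$, and it has no fields.

Enforce a forbidden pair $(\alpha,\alpha')$ with the score $-N(1+\alpha\sigma)(1+\alpha'\sigma')$. The resulting coupling is positive when $\alpha\ne\alpha'$. So the logical model is attractive for bipartite $F$. The probability of violating any constraint is at most $2^{N+1}e^{-4N}$.

Replace each logical spin by a gadget with $\xi=1/(10(N+2))$. Give gadget $v$ an auxiliary spin $\sigma_v$, drawn given its terminals with probability proportional to $Q_{\sigma_v}(\tau_v)$. We link terminals in disjoint pairs and put fields on some unlinked terminals. The joint weight of the auxiliary spins and terminals is then
$$\prod_vQ_{\sigma_v}(\tau_v)R(\tau_v)\;\exp\{\text{link and field scores}\}.\tag{3}$$

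Call a linked pair or an unlinked terminal a *cell*. Without the factors $R$, the cells are independent given $\sigma$. Summing out a link of strength $J$ gives a factor proportional to $1+\rho^2\sigma\sigma'\tanh J$. A field $h$ gives a factor proportional to $1+\rho\sigma\tanh h$.

Thus $O(N)$ cells implement each constraint, each path coupling, and the hub weight. Rounding their parameters to $d$ bits has a negligible effect. We reserve separate terminals for every potential edge of $F$, so $T=O(N^2)$ suffices.

Put covariate $1$ on one otherwise unused terminal of each path gadget, and $0$ elsewhere. Take $L$ to be a large enough power of $N$ that the total size satisfies $d\le L^{1+\varepsilon/2}$. Let $A$ be the event that all auxiliary spins are negative. Let $B$ be the event that those of the hub and the path are positive.

**Phase weights.** Delete from (3) the factors $R$ of gadgets $0,\dots,N$. This changes probabilities by at most a factor $2$. Summing out the path then gives a function of $\sigma_0$, which is constant by symmetry. So the law of $(\sigma_0,\dots,\sigma_N)$ is within a factor $2$ of its logical law.

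Similarly, delete the factors $R$ at the two ends of one path edge. The two sides then interact only through $e^{N\sigma\sigma'}$, and the far side is symmetric. So the ends disagree with probability at most $2e^{-2N}$.

It follows that $A\cup B$ has probability $1$ up to a negligible term, and that (G1) holds. At $j=j^*$, both $A$ and $B$ have probability bounded below by a constant.

**Information.** Condition on $A$ or on $B$. Let block $k$ consist of the links entering path gadget $k$ and that gadget's unlinked terminals. Each path factor $R$ involves at most two consecutive blocks, and the rest of the graph interacts only with block $1$. So the blocks form a Markov chain.

Any two rows of a transition kernel have density ratio at most $((1+\xi)/(1-\xi))^2\le2$. Their total variation distance is therefore at most $1/2$. Hence marked terminals $k$ and $l$ have covariance at most $2\cdot2^{-|k-l|}$ in magnitude. This gives
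$$v_A\le6L/d^2+\text{negligible}.$$

Each marked terminal has mean $-\rho+O(\xi)$ given $A$, and $\rho+O(\xi)$ given $B$. At $j=j^*$ we get $\operatorname{var}(\phi\mid x)=\Omega(L^2/d^2)$, and so
$$\gamma(x)=d^{-1+\varepsilon}\operatorname{var}(\phi\mid x)=\Omega(L^{1+\varepsilon/2}/d^2).$$
Thus $\gamma(x)-v_A\ge d^{-2}$, which proves (G2).

**Sampling.** We do not need an algorithm for sampling gadgets, because samples can be built into the circuit. Fix $j$ and condition on $A$. Let $P'$ be the law obtained by deleting the factors $R$ of gadgets $1,\dots,N$. The true conditional law is $P'$ reweighted by
$$w=\prod_{i=1}^NR(\tau_i)\in[1/2,2].$$

Under $P'$, the terminals reserved for different potential edges are independent. Each group has one of at most three laws, according to whether the edge is present and how it is oriented. The remaining cells are independent of these groups, and their joint law does not depend on $F$. Given all terminals, the gadget interiors are independent, with conditional laws that do not depend on $F$.

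Draw a random table containing:

- one sample of the remaining cells, with the interiors of the hub and path gadgets;
- one sample for each potential edge and each of its statuses;
- for each gadget $i$ and each possible pattern of statuses at $i$, the resulting value $R(\tau_i)$ and a sample of the interior given $\tau_i$.

Since $F$ has degree at most $6$, each gadget has $N^{O(1)}$ patterns. So the table has polynomial size. For every $F$, looking up the relevant entries gives an exact draw from $P'$, together with its weight $w$.

By Hoeffding's inequality and a union bound, some polynomial collection of tables estimates $\mathbb E'[w\psi]$ and $\mathbb E'[w]$ accurately for all $F$ at once. Their ratio is $\mathbb E[\psi\mid A]$. Building in one collection for each $j$ proves (G3), and with it Theorem 3. ∎

## 8. Summary

The variance decomposition that compares composite likelihoods also governs arbitrary tractable estimators. The information they lose is the variance of a tractable estimate of the gradient of the log-partition function.

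General conclusions:

- For conditional random fields with any fixed set of interactions, matching the discriminative estimator is exactly as hard as approximate inference.
- For bounded-degree Ising models where inference is hard, pseudolikelihood has the best possible worst-case efficiency, up to a factor $d^{\varepsilon}$.

The results concern a scalar parameter, and tractability is measured by circuit size. The lower bounds use the freedom of the input distribution, and the hard distributions need not be efficiently samplable. They do not cover repeated samples from a single unconditional model.
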